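# NEARLY OPTIMAL DEGREES FOR SPANNERS WITH RELAXED STRETCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a connected, undirected, unweighted graph on $n$ vertices, and for $t\ge 2$ let $\Delta_t^*$ be the least maximum degree of a $t$-spanner of $G$. The known approximation ratios for $\Delta^*_t$ are polynomial in the maximum degree of $G$. We show that this loss almost disappears when the stretch may exceed $t$ by a polylogarithmic factor. In randomized polynomial time we construct a spanner of stretch $O(t\log^4 n)$ and maximum degree $\Delta_t^*+O(\log^6 n)$. We also construct one of stretch $t\log^{O(1)}n$ and maximum degree $O(\Delta_t^*+\log t)$, which for fixed $t$ is within a constant factor of $\Delta^*_t$. A third algorithm gives stretch $O(kt)$ and maximum degree $O(kn^{2/k}\log n)\cdot\Delta_t^*$ for every integer $1\le k\le\log n$. All three guarantees are proved against a combinatorial lower bound, a local form of toughness, and so give an analogue for spanners of Win's theorem on spanning trees. Relative to this lower bound, the third guarantee is optimal for fixed $t$, up to logarithmic factors and the constant in the exponent.

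**Key words.** graph spanners, maximum degree, toughness, bicriteria approximation

**AMS subject classifications.** 05C12, 05C85, 68R10, 68W25

## 1. Introduction.

Spanners are sparse substitutes for a network that approximately retain its distances [PS89, PU89]. Let $G=(V,E)$ be a connected, undirected, unweighted graph with $n\ge2$ vertices, and write $\operatorname{dist}(u,v,H)$ for the distance between $u$ and $v$ in a subgraph $H$. Then $H$ is a *$t$-spanner*, or has *stretch* $t$, if
$$\operatorname{dist}(u,v,H)\le t\cdot \operatorname{dist}(u,v,G)\quad\text{for all }u,v\in V.$$

The number of edges needed in a spanner is governed by one general theorem: every graph has a $(2k-1)$-spanner with $O(n^{1+1/k})$ edges [ADD+93]. In a synchronizer or a broadcast structure, however, the load of a processor is its degree. No such theorem can hold for degrees, as the star shows. Kortsarz and Peleg [KP98] therefore asked for a $t$-spanner whose maximum degree is close to the optimum $\Delta_t^*$ of the given graph.

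For $t=2$ they obtained the ratio $\tilde O(\Delta^{1/4})$, where $\Delta$ is the maximum degree of $G$, and proved that the problem is as hard to approximate as set cover. Chlamtáč, Dinitz, and Krauthgamer [CDK12] improved the ratio to $\tilde O(\Delta^{3-2\sqrt2+\epsilon})$. For $t\ge3$, Chlamtáč and Dinitz [CD16] gave the ratio $\tilde O(\Delta^{(1-1/t)^2})$, and showed that a ratio of $\Delta^{\Omega(1/t)}$ is unavoidable unless NP has randomized quasi-polynomial algorithms.

When only connectivity is required, the picture is much better. Win [Win89] proved that if deleting any nonempty set $S$ leaves at most $\sigma|S|$ components, then $G$ has a spanning tree of maximum degree at most $\lceil\sigma\rceil+2$. Fürer and Raghavachari [FR94] find a tree whose maximum degree is within one of the optimum. Such trees may have very large stretch. Work on broadcasting treats degree and distance together by minimizing their sum. For a single source this sum can be approximated within $O(\log n/\log\log n)$ [Rav94, EK06b], and for arbitrary pairs within $2^{\tilde O(\sqrt{\log n})}$ [NR14].

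This paper shows that most of what holds for spanning trees survives at polylogarithmic stretch. We define a parameter $\sigma_r$ by replacing "in different components of $G-S$" in Win's condition with "at distance more than $r$ in $G-S$." It satisfies $\sigma_{2t-2}\le\Delta_t^*$. For every graph and every integer $r\ge1$ we construct the following spanners in expected polynomial time.

| Stretch | Maximum degree | Statement |
|---|---|---|
| $O(kr)$, for $1\le k\le\lceil\log n\rceil$ | $O(kn^{2/k}\log n)\cdot\sigma_r$ | Theorem 5.1 |
| $O(r\log^4n)$ | $\sigma_r+O(\log^6n)$ | Theorem 6.2 |
| $r\log^{O(1)}n$ | $O(\sigma_r+\log r)$ | Theorem 7.4 |

Thus, up to these losses, local separators are the only obstruction to low-degree spanners. Taking $r=2t-2$ gives the guarantees relative to $\Delta_t^*$. The first spanner also has stretch $1+\epsilon$ on all sufficiently distant pairs. Conversely, there are graphs with $\sigma_r\le4$ in which stretch $O(kr)$ forces degree $(n/2r)^{\Omega(1/k)}$.

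These results are bicriteria, and they do not improve the ratio at stretch exactly $t$. We have not optimized the exponents of the logarithms, and we do not know whether the term $\log r$ is necessary.

Our basic step packs small trees and assigns the leftover terminals to them. This step is due to Elkin and Kortsarz [EK06a, EK06b]. Repeating it normally costs the optimum degree once per repetition. We avoid this in two ways. First, the assignments of all repetitions are postponed and solved as one matching problem, whose Hall condition follows from the definition of $\sigma_r$. Second, we build a sparse system of paths through which all clusters of a cover share that one matching. The cover is that of Thorup and Zwick [TZ05].

## 2. Preliminaries.

We write $d(u,v)$ for $\operatorname{dist}(u,v,G)$ and $d(u,S)$ for the distance from $u$ to a set $S$, with $d(u,\emptyset)=\infty$. The *$\delta$-ball* of a vertex consists of the vertices within distance $\delta$ of it. The maximum degree of $H$ is $\Delta(H)$. Logarithms are binary, and $\lambda=\lceil\log n\rceil$. To bound the stretch of $H$ it suffices to consider the edges of $G$ [PS89]. "Efficiently" means in expected polynomial time. The stated bounds on the output always hold.

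Give the $i$th edge the length $1+2^{-i}$, and call a path *canonical* if it is shortest under these lengths. Canonical paths are shortest in $G$ and are determined by their endpoints. The intersection of two of them is therefore empty or a path.

We use the clusters of [TZ05]. Fix $1\le k\le\lambda$. Let $A_0=V$ and $A_k=\emptyset$. For $0<i<k$, form $A_i$ by keeping each vertex of $A_{i-1}$ independently with probability $n^{-1/k}$. For $w\in A_i\setminus A_{i+1}$ define
$$s_w(u)=d(u,A_{i+1})-d(u,w),\qquad C(w)=\{u\mid s_w(u)>0\}.$$
We call $s_w$ the *slack* and $C(w)$ the *cluster* of $w$. The slack drops by at most 2 along an edge, and it does not drop along a shortest path toward $w$.

**LEMMA 2.1.** *The sets $A_i$ can be chosen efficiently so that the following hold.*

(a) *Every vertex lies in $O(n^{1/k}\log n)$ clusters.*

(b) *For all $u,v\in V$ and $\pi\ge0$ there is a vertex $w$ with $s_w(u),s_w(v)>2\pi$ and*
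$$d(u,w)+d(v,w)\le(2k-1)\,d(u,v)+4(k-1)\pi .$$

*Proof.* (a) Fix $u$. For each $i\le k-2$, scan $A_i$ by distance from $u$ until a member of $A_{i+1}$ appears. If $w\in A_i\setminus A_{i+1}$ and $u\in C(w)$, then $w$ is a failed trial in this scan. There are more than $m$ failures in total only if $m$ independent trials, each with success probability $n^{-1/k}$, have fewer than $k$ successes. By the Chernoff bound this has probability at most $n^{-3}$ for some $m=O(n^{1/k}\log n)$. The same bound applies to $|A_{k-1}|$, which is binomial with mean $n^{1/k}$. We resample until (a) holds.

(b) Let $m_i=\min\{d(u,A_i),d(v,A_i)\}$, so that $m_0=0$ and $m_k=\infty$. Take the least $i$ with $m_{i+1}>m_i+d(u,v)+2\pi$, and let $w\in A_i$ attain $m_i$. Both $u$ and $v$ are within $m_i+d(u,v)$ of $w$. Hence $w\notin A_{i+1}$, and both slacks exceed $2\pi$. Finally, $d(u,w)+d(v,w)\le 2m_i+d(u,v)$ and $m_i\le(k-1)(d(u,v)+2\pi)$. □

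In section 7 we need a rounding theorem for column-sparse assignment problems.

**LEMMA 2.2** (see [HS19], and [LLRS01] for earlier work). *Suppose each of a number of clients has an explicitly given probability distribution on subsets of $V$ of size at most $\ell$, where $\ell\ge2$. Suppose also that every vertex lies in at most $\mu$ of the random sets in expectation. Then one can efficiently select one set from the support of each client so that every vertex lies in $O(\mu+\log\ell)$ selected sets.* □

## 3. Basic properties.

### 3.1. A lower bound on the degree.

Let $r\ge1$ be an integer and let $\emptyset\ne S\subseteq V$. A set $X\subseteq V\setminus S$ is *$r$-scattered by $S$* if every vertex of $X$ has a neighbor in $S$, and any two vertices of $X$ are at distance more than $r$ in $G-S$. Define
$$\sigma_r=\max\{\,|X|/|S| \;:\; X\text{ is $r$-scattered by }S\,\}.$$
This quantity is at least 1 and does not increase with $r$. For $r\ge n$ it is the parameter in Win's theorem. Our algorithms never need to compute it.

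**LEMMA 3.1.** *For every integer $t\ge2$, $\sigma_{2t-2}\le\Delta_t^*$.*

*Proof.* Let $H$ be a $t$-spanner and let $X$ be $(2t-2)$-scattered by $S$. Each $x\in X$ has a path of length at most $t$ in $H$ to a vertex of $S$. Let $y_x$ be the vertex just before this path first enters $S$. It is within distance $t-1$ of $x$ in $G-S$, so the vertices $y_x$ are distinct. Hence at least $|X|$ edges of $H$ enter $S$. □

### 3.2. The stretch must be relaxed.

The complete graph has $\sigma_r=1$, while its $t$-spanners have degree $\Omega(n^{1/t})$ [KP98]. So for bounded $r$, a converse to Lemma 3.1 must trade degree against stretch. The same holds at every scale.

**LEMMA 3.2.** *For all integers $r\ge5$, $T\ge2$, and $k\ge1$ there is a graph with at most $2rT^k$ vertices and $\sigma_r\le4$ in which every spanner of stretch less than $kr/6$ has maximum degree at least $T$.*

*Proof.* Let $\ell=\lfloor(r-3)/2\rfloor\ge r/6$. Take a complete $T$-ary tree of depth $k$, call its vertices *nodes*, and join every node to all its ancestors. Attach to every nonroot node a new path with $\ell$ edges, its *leg*. For each internal node, make the far ends of the legs of its children a clique. The graph has at most $2T^k(\ell+1)$ vertices.

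Let $X$ be $r$-scattered by $S$. Then $X$ is independent. The neighborhood of a nonnode is covered by two cliques, and a node has at most one nonnode neighbor. Thus $X$ contains at most $2|S|$ nonnodes.

Let $X'$ be the set of nodes in $X$. We show that $|X'|\le2|S|$, and may assume $|X'|\ge2$. No member of $X'$ is an ancestor of another. For $x\in X'$ let $h(x)$ be its lowest ancestor having another descendant in $X'$. Then $h(x)\in S$. Let $y(x)$ be the child of $h(x)$ whose subtree contains $x$. The nodes $y(x)$ are distinct. So for at most $|S|$ choices of $x$ does $S$ meet $y(x)$ or its leg. Two of the remaining vertices $x$ with the same $h(x)$ would be within distance $2\ell+3\le r$ in $G-S$. Hence at most $|S|$ remain, and $\sigma_r\le4$.

Now let $H$ be a spanner with $\Delta(H)<T$. Starting from the root $a_0$, choose a child $a_{i+1}$ of $a_i$ whose subtree contains no $H$-neighbor of $a_i$. For $i\ge1$, consider the subtree of $a_i$ together with the legs of the proper descendants of $a_i$. The only way to leave this set in $H$ is through the leg of $a_i$. A path in $H$ from $a_k$ to $a_0$ therefore traverses $k$ legs, although $(a_k,a_0)$ is an edge. □

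## 4. Connecting vertices to roots.

Our main subroutine connects given vertices to roots of various levels. A vertex is allowed to end at a root whose level is higher than the one it asked for.

### 4.1. The algorithm.

Tokens travel toward the roots in steps of length at most $r$. Where $T$ of them come close together, they are replaced by one token of higher rank. The paths used for this merger may block other tokens. A blocked token can be attached to any nearby merger of its round, and we postpone this choice to the end. Several tokens may occupy one vertex. Put $\kappa=\lfloor\log_Tn\rfloor$.

**ALGORITHM 4.1.**

*Input:* Integers $r\ge1$ and $2\le T\le n$, and sets $\emptyset\neq R_j\subseteq Y_j\subseteq V$ for $1\le j\le L$. Every vertex of $Y_j\setminus R_j$ has a neighbor in $Y_j$ that is closer to $R_j$.

1. Start with an empty subgraph $F$. For every $j$, place a token of level $j$ and rank 0 on each vertex of $Y_j\setminus R_j$.

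2. For $j=1,\dots,L$, for $i=0,\dots,\kappa$, and for $b=n,\dots,1$ (nested in this order), perform the following *round*. It involves the tokens of level $j$ and rank $i$ whose distance to $R_j$ lies in $((b-1)r,\,br]$.

   (a) Set $W\leftarrow\emptyset$. While some vertex of $G-W$ is within distance $2r$ in $G-W$ of $T$ tokens, join it to $T$ such tokens by shortest paths in $G-W$. Call the union of these paths a *bundle*. Add its edges to $F$ and its vertices to $W$. Create a token of level $j$ and rank $i+1$, the *leader* of the bundle, at the position of one of the $T$ tokens.

   (b) The tokens of the round that lie in $W$ are *absorbed* and removed.

   (c) For every other token $a$ of the round, take a path in $Y_j$ from its position along which the distance to $R_j$ decreases, edge by edge, to $(b-1)r$. If the path avoids $W$, add it to $F$ and move $a$ to its end. A token that reaches $R_j$ is removed.

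   (d) If the path meets $W$, then $a$ is *blocked* and removed. Let $x_a$ be the vertex preceding the first vertex of $W$, and add the path up to $x_a$ to $F$. Record the $r$-ball $M_a$ of $x_a$ in $G-W$, and the set $N_a$ of vertices of $W$ that have a neighbor in $M_a$.

3. Scan all blocked tokens, from the last round to the first. If $M_a$ contains $x_{a'}$ for a token $a'$ already selected, add to $F$ a path of length at most $r$ inside $M_a$ from $x_a$ to $x_{a'}$. Otherwise *select* $a$.

4. Assign each selected token $a$ to a vertex of $N_a$, minimizing the maximum number of tokens assigned to one vertex. Add to $F$ a path of length at most $r+1$ from $x_a$ to its assigned vertex, with all other vertices in $M_a$. Output $F$.

### 4.2. Analysis.

Each leader consumes $T$ tokens of the previous rank. Hence at most $n/T^i$ tokens of rank $i$ are created in a level, and no rank exceeds $\kappa$. Every token eventually reaches its root set, is absorbed, or is blocked. Step 4 is a bipartite flow problem, so the algorithm runs in polynomial time.

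The next lemma is the reason $\sigma_r$ is paid only once.

**LEMMA 4.2.** *Step 4 assigns at most $\lceil\sigma_r\rceil+1$ tokens to each vertex.*

*Proof.* Let $Q$ be a nonempty set of selected tokens, and let $S=\bigcup_{a\in Q}N_a$. By Hall's theorem it suffices to show that $|Q|\le(\sigma_r+1)|S|$. The vertices $x_a$, $a\in Q$, are distinct, since $x_a\in M_a$. Each has a neighbor in $S$. It is therefore enough to prove that $\{x_a\mid a\in Q\}\setminus S$ is $r$-scattered by $S$.

Suppose that a path of length at most $r$ in $G-S$ leads from $x_a$ to $x_{a'}$, where $a$ was scanned after $a'$. Let $W$ be the set built in the round in which $a$ was blocked. If the path met $W$, its first vertex in $W$ would belong to $N_a\subseteq S$. So it avoids $W$, and $x_{a'}\in M_a$. But then $a$ would not have been selected. □

**LEMMA 4.3.** *We have $\Delta(F)\le\lceil\sigma_r\rceil+1+20TL(\kappa+1)$. Every endpoint of an edge of $F$ is within distance $2r$ of $\bigcup_jY_j$.*

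*Proof.* Charge each path of steps 3 and 4 to the round in which its token was blocked. Fix a round. Its bundles are disjoint, so they contribute at most $2T$ to the degree of a vertex of $W$. The only other contributions at vertices of $W$ are those counted in Lemma 4.2.

An unabsorbed token accounts for at most two paths in the round. Their vertices outside $W$ are within distance $2r$, in $G-W$, of the token's position at the start of the round. When step 2(a) ends, each vertex of $G-W$ is this close to fewer than $T$ tokens. So the round contributes at most $4T$ to its degree.

Every vertex used by a round is within distance $2r$ of one of its tokens, and tokens of level $j$ stay in $Y_j$. For fixed $j$ and $i$, a given vertex is therefore used for at most five values of $b$. Summing over rounds proves the lemma. □

**LEMMA 4.4.** (a) *If $L=1$, then $F$ joins every $y\in Y_1$ to $R_1$ by a path of length at most $d(y,R_1)+14\kappa r$.*

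(b) *Suppose $d(y,R_j)\le D$ for all $j$ and all $y\in Y_j$. Then $F$ joins every $y\in Y_j$ to $R_j\cup\dots\cup R_L$ by a path of length at most $L(D+21\kappa r)$.*

*Proof.* An absorbed token is within distance $4r$ in $F$ of the leader of the bundle on which it lies. A blocked token is within distance $(r-1)+r+(r+1)+4r=7r$ of a leader created in its own round or a later one. In both cases the leader has a higher level, or the same level and a higher rank. Call the passage to this leader a *transfer*.

Follow the token placed at $y$, and after each transfer follow the leader. A move in step 2(c) decreases the distance to the current root set by exactly its length. A transfer within a level has length at most $7r$, and so increases that distance by at most $7r$. There are at most $\kappa$ such transfers in a level. This gives (a). In (b), each level contributes at most $D+14\kappa r$, plus $7r$ for the transfer that leaves it. □

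## 5. The trade-off between stretch and degree.

Fix $r\ge1$ and $1\le k\le\lambda$, and take the clusters of Lemma 2.1. The *core* of $w$ is $\{u\mid s_w(u)>4r\}$. It contains every shortest path from one of its vertices to $w$. For each nonempty core, run Algorithm 4.1 with $L=1$, $R_1=\{w\}$, $Y_1$ equal to the core, and $T=\lceil n^{1/k}\rceil$. Let $H$ be the union of the outputs. Since $\kappa\le k$, Lemma 4.4(a) gives
$$\operatorname{dist}(u,w,H)\le d(u,w)+14kr\qquad\text{whenever }s_w(u)>4r. \tag{1}$$

**THEOREM 5.1.** *For all integers $r\ge1$ and $1\le k\le\lambda$, the graph $H$ is constructed efficiently, has maximum degree $O\big(n^{1/k}\log n\cdot(\sigma_r+kn^{1/k})\big)$, and satisfies*
$$\operatorname{dist}(u,v,H)\le(2k-1)\,d(u,v)+36kr\qquad\text{for all }u,v.$$
*In particular, it is a $38kr$-spanner.*

*Proof.* By Lemma 4.3 the output for $w$ has degree $O(\sigma_r+kn^{1/k})$ and lies within distance $2r$ of the core, hence inside $C(w)$. Lemma 2.1(a) now bounds the degree. The distance bound follows from (1) and Lemma 2.1(b) with $\pi=2r$. □

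By section 3.2, degree $\sigma_r\cdot n^{\Omega(1/k)}$ is sometimes necessary for stretch $O(kr)$, for every fixed $r$. For distant pairs the same graph $H$ does much better: it is a near-additive spanner in the sense of [EP04]. The proof adapts an induction of Thorup and Zwick [TZ06].

**THEOREM 5.2.** *For every $0<\epsilon\le1$ and all $u,v$, the graph $H$ of Theorem 5.1 satisfies*
$$\operatorname{dist}(u,v,H)\le(1+\epsilon)\,d(u,v)+182k^2r\lceil13k/\epsilon\rceil^{k-1}.$$

*Proof.* Put $\eta=14kr$, $h=\lceil13k/\epsilon\rceil$, and $D_i=h^{i+1}\eta$. The *error* of a pair is its distance in $H$ minus its distance in $G$. We claim that for $0\le i<k$, if $d(u,v)\le D_i$ and $d(u,A_{i+1})>6D_i$, then the error of $u,v$ is at most $13(i+1)h^i\eta$.

For $i=0$, the vertex $v$ is in the core of $u$, and (1) applies. For $i>0$, cut a shortest path from $u$ to $v$ into at most $h$ segments of length at most $D_{i-1}$. Call a segment *bad* if the error of its ends exceeds $13ih^{i-1}\eta$. The other segments have total error at most $13ih^i\eta$.

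If there are bad segments, let $u'$ be the start of the first and $v'$ the end of the last. By induction some $w\in A_i$ has $d(u',w)\le6D_{i-1}\le3D_i$. For $y\in\{u',v'\}$,
$$d(y,w)+4r\le5D_i<d(y,A_{i+1}).$$
So both vertices are in the core of $w$. By (1), their error is at most $12D_{i-1}+2\eta\le13h^i\eta$. This proves the claim.

For $i=k-1$ the condition on $A_k$ always holds. The theorem follows by cutting a shortest path into $\lceil d(u,v)/D_{k-1}\rceil$ segments. □

## 6. An additive approximation of the degree.

In section 5 every cluster containing a vertex may charge it $\sigma_r$. We now arrange for all clusters to share one execution of Algorithm 4.1.

### 6.1. The skeleton.

Each vertex heads for the centers of its clusters along shortest paths. Where too many of these paths come together, we cut them and designate a new root, which heads for the centers of *all* its own clusters. A path that was cut may then be continued from any nearby root of higher level.

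Let $\alpha,\delta\ge1$ be integers. A subgraph $F$ is an *$(\alpha,\delta)$-connector* for sets $R_1,\dots,R_L$ if, for each $j$, it joins every vertex within distance $5\delta$ of $R_j$ to $R_j\cup\dots\cup R_L$ by a path of length at most $\alpha\delta$.

**LEMMA 6.1.** *For every $\alpha$ there is an integer $q=O(\alpha\lambda^4)$, with $q\ge\lambda$, such that the following holds for every $\delta$. Put $\rho=4\lambda^2\alpha\delta$. One can efficiently find nonempty sets $R_1,\dots,R_L$, where $0\le L\le\lambda$, and a family $\mathcal P$ of canonical paths of length at most $\rho$, with these properties.*

(a) *Every $\delta$-ball meets at most $q$ paths of $\mathcal P$.*

(b) *Let $F$ be any $(\alpha,\delta)$-connector for $R_1,\dots,R_L$. The ends of every edge of $G$ are joined by a walk of length at most $4\rho$ that consists of at most $2\lambda+2$ paths of $\mathcal P$ and of paths in $F$.*

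*Proof.* Apply Lemma 2.1 with $k=\lambda$, and let $m=O(\lambda)$ be its bound on the number of clusters containing a vertex. Put $q_0=2m(4\lambda^2\alpha+1)$ and $q=(\lambda+1)q_0$.

Start with $R_0=V$. The *requests* of level $i$ are the canonical paths from $z$ to $w$, for all $z\in R_i$ and all $w$ with $z\in C(w)$ and $d(z,w)\le\rho$. There are at most $m|R_i|$ of them. Call a vertex *dense* at level $i$ if its $\delta$-ball meets at least $q_0$ of these requests. Let $R_{i+1}$ be a maximal set of dense vertices at pairwise distances greater than $3\delta$.

The $\delta$-balls of the vertices of $R_{i+1}$ are more than $\delta$ apart, so a request meets at most $\rho/\delta+1$ of them. Thus
$$q_0|R_{i+1}|\le m|R_i|(\rho/\delta+1),$$
that is, $|R_{i+1}|\le|R_i|/2$. Let $R_L$ be the last nonempty set. Then $L\le\lambda$.

Cut each request of level $i$ at its first vertex within distance $5\delta$ of $R_{i+1}$, if there is one, and keep the initial part. Let $\mathcal P$ consist of the resulting paths that have at least one edge, over all levels.

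Every vertex of such a path of level $i$ is at distance at least $5\delta$ from $R_{i+1}$. Every dense vertex is within $3\delta$ of $R_{i+1}$. So if a $\delta$-ball meets such a path, its center is not dense, and the ball meets fewer than $q_0$ requests of level $i$. This proves (a).

For (b), let $(u,v)$ be an edge and put $\pi=\lambda\alpha\delta$, so that $\rho=4\lambda\pi$ and $\pi\ge\lambda$. Lemma 2.1(b) gives a vertex $w$ with $s_w(u),s_w(v)>2\pi$ and $d(u,w),d(v,w)\le\rho-2\pi$.

We walk from $u\in R_0$ to $w$. From $z\in R_i$, follow the kept part of the request of level $i$ from $z$ to $w$. If it does not reach $w$, it ends within $5\delta$ of $R_{i+1}$. Then take a path of length at most $\alpha\delta$ in $F$ to some $R_j$ with $j>i$, and repeat.

At most $\lambda$ paths of $F$ are used, of total length at most $\pi$. Together they lower $s_w$ by at most $2\pi$ and raise the distance to $w$ by at most $\pi$. Following a request does not lower $s_w$, and reduces the distance to $w$ by the length traveled. Hence we always remain in $C(w)$ and within $\rho$ of $w$, so the required requests exist. The walk uses at most $\lambda+1$ paths of $\mathcal P$ and has length at most $\rho+\pi\le2\rho$. The same holds for $v$. □

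### 6.2. The spanner.

**THEOREM 6.2.** *For every integer $r\ge1$, one can efficiently construct a spanner of stretch $O(r\log^4n)$ and maximum degree at most $\sigma_r+O(\log^6n)$.*

*Proof.* Apply Lemma 6.1 with $\delta=r$ and $\alpha=26\lambda^2$. Run Algorithm 4.1 with $T=2$, where $Y_j$ is the set of vertices within distance $5r$ of $R_j$. By Lemma 4.4(b), its output $F$ is an $(\alpha,\delta)$-connector. By Lemma 4.3, $\Delta(F)\le\sigma_r+O(\lambda^2)$. Adding the paths of $\mathcal P$ raises each degree by at most $2q=O(\lambda^6)$. The stretch is at most $4\rho=O(r\lambda^4)$. □

## 7. Removing the dependence on $n$ from the degree.

Theorem 6.2 is weak when $\sigma_r$ is small. Its additive term has two sources, the connector and the crossings of $\mathcal P$. We treat both with one lemma.

### 7.1. Linking in a prescribed order.

Let $Z$ be a linearly ordered set of vertices, in which every $z$ has a designated neighbor $p(z)\in V$. A *link* for $z$ is a path of length at most $2r$ from $z$ to $p(z)$ or to an earlier member of $Z$. The following proof combines the definition of $\sigma_r$ with the disjoint-balls argument familiar from online Steiner trees (cf. [IW91]).

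**LEMMA 7.1.** *One can efficiently choose a link for every $z\in Z$ so that each vertex lies on $O(\sigma_r+\log r)$ chosen links.*

*Proof.* By Lemma 2.2 it suffices to find distributions on the links with expected load $O(\sigma_r+\log r)$ at each vertex. Minimizing the maximum expected load is a linear program, which has polynomial size when written as flows in a graph with $2r+1$ layers.

Let $c\ge0$ be vertex costs with $\sum_vc(v)=1$. The cost of a path is the sum over all its vertices. Let $\gamma(z)$ be the least cost of a link for $z$. By duality we must prove that $\sum_z\gamma(z)=O(\sigma_r+\log r)$ for every such $c$.

For each $\theta=2^i$, $i\in\mathbb Z$, define
$$Z_\theta=\{z\mid\theta\le\gamma(z)<2\theta\},\qquad S_\theta=\{v\mid c(v)\ge\theta/4\},$$
$$B_\theta=\{v\mid \theta/(16r)\le c(v)<\theta/4\}.$$
A path of length at most $2r$ between two members of $Z_\theta$ is a link for the later one, so it costs at least $\theta$.

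Let $Z'=Z_\theta\setminus S_\theta$. For $z\in Z'$ the edge $(z,p(z))$ is a link, so $p(z)\in S_\theta$. The members of $Z'$ that have no other member within distance $r$ in $G-S_\theta$ are therefore $r$-scattered by $S_\theta$. There are at most $\sigma_r|S_\theta|$ of them.

For each remaining $z\in Z'$, take a path of length at most $r$ in $G-S_\theta$ to another member of $Z'$. Let $P_z$ be its shortest initial part of cost at least $\theta/4$. Then $P_z$ costs less than $\theta/2$. These paths are disjoint, since two that met would join two members of $Z_\theta$ by a path of length at most $2r$ and cost less than $\theta$. Each $P_z$ has at most $2r$ vertices, so at least $\theta/8$ of its cost comes from $B_\theta$. Altogether,
$$\theta|Z_\theta|\le(\sigma_r+1)\,\theta|S_\theta|+8\sum_{v\in B_\theta}c(v).$$
Now $\sum_\theta\theta|S_\theta|\le8$, and a vertex lies in at most $\log r+3$ of the sets $B_\theta$. Hence
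$$\sum_z\gamma(z)\le16(\sigma_r+1)+16(\log r+3).\qquad\square$$

### 7.2. The connector.

Links alone may form long chains. A long chain, however, offers many parent edges by which to leave it, so these exits can be spread thinly.

**LEMMA 7.2.** *There is an integer $\alpha=O(\lambda^5)$ such that, for all $\delta\ge\lambda r$ and all nonempty $R_1,\dots,R_L$ with $L\le\lambda$, one can efficiently find an $(\alpha,\delta)$-connector of maximum degree $O(\sigma_r+\log r)$.*

*Proof.* Let $Y_j$ be the set of vertices within distance $5\delta$ of $R_j$, and run Algorithm 4.1 with $T=2$. Its output $F$ has degree at most $\sigma_r+O(\lambda^2)$. It joins each vertex of $Y_j$ to $R_j\cup\dots\cup R_L$ within distance $\ell=26\lambda\delta$.

Add a source, joined to each vertex of $R_j$ by an edge of length $(L-j)(\ell+1)$, for every $j$. Take a shortest-path tree from the source to $\bigcup_jY_j$, using these edges and those of $F$, and delete the source. What remains is a rooted forest of depth $O(\lambda^2\delta)$. Give each root the level $j$ of its edge from the source. A vertex of $Y_j$ is at distance less than $(L-j+1)(\ell+1)$ from the source, so its root has level at least $j$.

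Partition the forest into heavy paths [ST83], so that the path from any vertex to its root meets at most $\lambda+1$ of them. Cut each heavy path, from the top, into *strands* of $r$ vertices, the last possibly shorter. A path to a root then meets $O(\lambda^2\delta/r)$ strands.

Label a vertex by the pair $(L-j,s)$, where $j$ is the level of its root and $s$ is the number of strands above its own on its path to the root. Order the labels lexicographically. There are $O(\lambda^3\delta/r)$ labels, and they are constant on strands.

Let $Z$ consist of the top vertices of strands, excluding roots, ordered by label with ties broken arbitrarily. Let $p(z)$ be the parent of $z$; it has a smaller label. Choose links by Lemma 7.1. Each link ends either at a smaller label or at an earlier member of $Z$ with the same label. Links of the second kind define an auxiliary rooted forest on $Z$, whose roots have links of the first kind.

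In the auxiliary forest take a maximal family of disjoint paths with $\lambda^2$ members each. Every member of $Z$ is within $\lambda^2$ auxiliary edges of an auxiliary root or of one of these paths. We choose an *exit* $z$ on each path. Choosing uniformly would make any given vertex the parent $p(z)$ of at most $\Delta(F)/\lambda^2$ exits in expectation. By integrality of flows, we can choose the exits so that this number is at most $\lceil\Delta(F)/\lambda^2\rceil=O(\sigma_r)$.

The connector consists of the strands, the links, and the edges $(z,p(z))$ for the exits $z$. Its degree is $O(\sigma_r+\log r)$. From any vertex of the original forest, walk to the top of its strand. If this is not a root, then $O(\lambda^2)$ links and at most one exit edge lead to a smaller label. Repeating this, we reach a root after total length $O(\lambda^3\delta/r)\cdot O(\lambda^2r)=O(\lambda^5\delta)$. Since labels only decrease, the level of this root is at least that of the original one. □

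### 7.3. The crossings.

In Lemma 6.1 the bound $q$ does not depend on $\delta$. Taking $\delta$ large therefore forces the crossings of $\mathcal P$ into small, well-separated groups.

**LEMMA 7.3.** *Let $\delta=8q^2r$, and let $\mathcal P$ be a family of canonical paths such that every $\delta$-ball meets at most $q$ of them. One can efficiently find a subgraph of maximum degree $O(\sigma_r+\log r)$ in which the ends of each path of $\mathcal P$ of length $\ell$ are at distance at most $\ell+20(\ell/\delta+1)q^5r$.*

*Proof.* Let $U$ be the union of the paths, and call a vertex of degree at least 3 in $U$ a *junction*. Its degree is at most $2q$. Some two paths through a junction use different sets of edges there, so the junction is an end of their common subpath. Hence a $\delta$-ball contains at most $q^2$ junctions.

Begin with one *group* for each junction, namely its star in $U$. While two groups are at distance at most $2r$ in $G$, unite them and add a shortest path between them. A group formed from $g$ stars is connected and has diameter at most $4gr$. By induction, $g\le q^2$ always. Indeed, a newly united group has $g\le2q^2$, so it lies in a $\delta$-ball, and therefore $g\le q^2$.

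A final group has at most $4q^3r$ edges, and its stars have at most $3q^3$ vertices. Take a minimal subtree of the group containing these vertices, and root it. It has at most $3q^3$ leaves, so its vertices can be partitioned into at most $3q^3$ downward paths.

Let $Z$ consist of the nonroot tops of these paths, over all groups, ordered by depth. Let $p(z)$ be the parent of $z$, and apply Lemma 7.1. Groups are more than $2r$ apart, so a link ends in the group where it starts. It ends on a downward path whose top is the root or an earlier member of $Z$. The downward paths and links of a group thus form a connected graph, with at most $10q^3r$ edges, that contains all the vertices of its stars.

Output these graphs together with the edges of $U$ that are not incident to junctions. The degree is $O(\sigma_r+\log r)$, and every omitted edge of $U$ has a detour of length at most $10q^3r$. A path of length $\ell$ contains at most $(\ell/\delta+1)q^2$ junctions, and has at most two edges at each. □

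**THEOREM 7.4.** *For every integer $r\ge1$, one can efficiently construct a spanner of stretch $r\log^{O(1)}n$ and maximum degree $O(\sigma_r+\log r)$.*

*Proof.* Take $\alpha=O(\lambda^5)$ from Lemma 7.2 and then $q=O(\lambda^9)$ from Lemma 6.1. Neither depends on $\delta$, so we may set $\delta=8q^2r\ge\lambda r$. Construct $R_1,\dots,R_L$ and $\mathcal P$ by Lemma 6.1. Output the union of the connector of Lemma 7.2 and the subgraph of Lemma 7.3. Its degree is $O(\sigma_r+\log r)$. By Lemmas 6.1(b) and 7.3, its stretch is at most
$$4\rho+(2\lambda+2)\cdot20(\rho/\delta+1)q^5r=r\lambda^{O(1)}.\qquad\square$$

Setting $r=2t-2$ in Theorems 5.1, 6.2, and 7.4 and applying Lemma 3.1, we obtain the approximation guarantees.

**COROLLARY 7.5.** *Given a connected, undirected, unweighted graph and an integer $t\ge2$, each of the following can be constructed in expected polynomial time:*

(a) *a spanner of stretch $O(kt)$ and maximum degree $O(kn^{2/k}\log n)\cdot\Delta_t^*$, for any integer $1\le k\le\lceil\log n\rceil$;*

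(b) *a spanner of stretch $O(t\log^4n)$ and maximum degree at most $\Delta_t^*+O(\log^6n)$;*

(c) *a spanner of stretch $t\log^{O(1)}n$ and maximum degree $O(\Delta_t^*+\log t)$.* □
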